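\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Convex Convergence Rates for Aida in Terms of Its Layerwise Vector Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the layerwise vector projections of the Aida optimizer affect its convergence on convex functions. The existing theorem assumes a nondecreasing second momentum, bounded iterates and a geometrically vanishing momentum parameter, and its rate does not involve the projections. Firstly, we quantify how strongly $K$ projections shrink the prediction error. The shrinkage is doubly exponential in $K$ when the projections are regularized, and at least of order $K^{-(n-1)/2}$ for noisy layers of width $n$. Secondly, we prove a dimension-free bound for both the last and the averaged iterate that needs none of the three assumptions and allows stochastic subgradients. Thirdly, we give matching lower bounds. For fixed $K$ they determine the worst-case error up to a constant factor for every nonincreasing momentum schedule, and they hold with exact gradients. With constant momentum and a fixed regularizer, $\log_3\log T+O(1)$ projections are necessary and sufficient to attain the rate of SGD over $T$ iterations.
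\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with momentum applies one stepsize to all coordinates of a model $\bth\in\R^d$. Adaptive optimizers rescale each coordinate by means of an exponential moving average (EMA), called the second momentum. Adam \cite{Adam} averages the squared gradient $\bg_t^2$, while AdaBelief \cite{AdaBelief} averages the squared prediction error $(\bmm_t-\bg_t)^2$, where $\bmm_t$ is the first momentum. The Aida method of Zhang, Niwa and Kleijn \cite{Aida} shortens the prediction error before averaging it. In each layer $l$, it applies the mutual projection
\begin{equation}
(\bmm,\bg)\mapsto\left(\frac{\langle\bmm,\bg\rangle}{\|\bg\|^2+\xi}\,\bg,\ \frac{\langle\bmm,\bg\rangle}{\|\bmm\|^2+\xi}\,\bmm\right)
\label{eq:proj}
\end{equation}
$K$ times to $(\bmm_{l,t},\bg_{l,t})$, which produces $(\bmm^{(K)}_{l,t},\bg^{(K)}_{l,t})$. Starting from $\bmm_0=\bv_0=\boldsymbol 0$, the method reads
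\begin{equation}
[\textbf{Aida}]\ \left\{\begin{array}{l}
\bmm_t=\beta_{1t}\bmm_{t-1}+(1-\beta_{1t})\bg_t\\[1mm]
\br_{l,t}=\bmm^{(K)}_{l,t}-\bg^{(K)}_{l,t}\\[1mm]
\bv_t=\beta_2\bv_{t-1}+(1-\beta_2)\br_t^2+\epsilon\\[1mm]
\bth_t=\bth_{t-1}-\dfrac{\eta}{\sqrt t\,(1-\beta_1^t)}\,\dfrac{\bmm_t}{\sqrt{\bv_t/(1-\beta_2^t)}},
\end{array}\right.
\label{eq:aida}
\end{equation}
where $\beta_1,\beta_2\in[0,1)$ and $\eta,\epsilon>0$. The default is $K=2$. The choice $K=0$ gives AdaBelief without its second $\epsilon$. We allow any deterministic \emph{schedule} in which $\beta_{1t}\in[0,\beta_1]$ is nonincreasing and $K=K_t\ge0$ and $\xi=\xi_t\ge0$ are nondecreasing. Constant parameters are a special case.

Theorem~1 of \cite{Aida} treats exact, bounded gradients of a differentiable convex function $f$. It assumes that $\beta_{1t}=\beta_1\lambda^t$ with $\lambda<1$, that the iterates are bounded, and that $\bv_t$ is nondecreasing. For $\bar\bth_T=\frac1T\sum_{t=0}^{T-1}\bth_t$ it states a bound of the form
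\begin{equation}
f(\bar\bth_T)-f(\bth^*)\le\frac{C'}{T}\Bigg(1+\sqrt{1+\log T}\,\sum_{i=1}^d\Big(\sum_{t=1}^T\bg_t[i]^4\Big)^{1/2}\Bigg),
\label{eq:old}
\end{equation}
where $C'$ is controlled by $d$, the hyper-parameters and the assumed bounds. In the worst case this is $O(\sqrt{\log T/T})$ for every $K$. The algorithm enforces neither of the two assumptions on its trajectory.

Monotonicity of the second momentum is a central issue for adaptive methods. Adam can have linear regret on a sequence of convex losses \cite{Reddi}, and this happens for all $\beta_1,\beta_2$ \cite{Heilman}. Regret of order $\sqrt T$ with constant momentum is known on bounded domains when monotonicity is enforced, either always \cite{Alacaoglu} or between rare refreshes \cite{Anon}. AdaBound \cite{AdaBound} instead clips the adaptive stepsizes so that they approach a common value. Without such changes, one can choose $\beta_2$ according to the problem, as is done for Adam in \cite{ZhangAdam}. For AdaBelief, bounded trajectories converge on Kurdyka--\L ojasiewicz functions with locally Lipschitz gradient when the stepsize is $t^{-\nu}$ with $\nu\in(3/4,1]$ \cite{Ibragimov}. For SGD with stepsize $\eta/\sqrt t$, the last iterate has worst-case error of order $\log T/\sqrt T$ \cite{Shamir,Harvey,LiuZhou}, and constant momentum does not improve it \cite{LiOrabona}. We know of no earlier rate that describes the effect of the projections (\ref{eq:proj}).

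This paper has three contributions. Firstly, we bound the size $b_t$ of the squared projected error $\|\br_t\|^2$, normalized by the gradient bound $G$. One may always take $b_t\le\beta_{1t}^2\min\{1,G^2/\xi_t\}^{3^{K_t}-1}$. If the gradients have a bounded density and the layers have width at least $n$, one may take $b_t=O(K_t^{-(n-1)/2})$, even when $\xi_t=0$.

Secondly, we prove that the last and the averaged iterate have error
\begin{equation}
O\Bigg(\frac1{\sqrt T}\bigg[\log T+\Big(\sum_{t=1}^T\frac{b_t}{\sqrt t}\Big)^2\bigg]\Bigg).
\label{eq:law}
\end{equation}
This needs no monotonicity of $\bv_t$, no bound on the iterates and no differentiability. If the iterates are bounded, the averaged iterate has error $O(T^{-1/2}+T^{-1}\sum_tb_t)$. In the setting of \cite{Aida} this is $O(T^{-1/2})$, with the monotonicity assumption removed.

Thirdly, we show that (\ref{eq:law}) and the exponents $3^K-1$ and $(n-1)/2$ are sharp. Table~\ref{tab:rates} lists the resulting rates for polynomial schedules. For example, take constant momentum and $\xi_t=\xi t^{1/10}$. The worst-case error then has order $T^{1/2}$ for AdaBelief, $T^{1/10}$ for Aida with $K=1$, and $\log T/\sqrt T$ for Aida with $K=2$. Our instances use the rare large gradients of \cite{Reddi}. In the main instance, these arise as the exact gradients of a single convex function of two variables.

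\begin{table}[t]
\caption{Exact order of the worst-case error for fixed $K$, $\beta_{1t}=\beta_1t^{-a_1}$ and $\xi_t=\xi t^{a_2}$, where $\beta_1,\xi>0$, $a_1,a_2\ge0$ and $a=2a_1+(3^K-1)a_2$.}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $a<1/2$ & $a=1/2$ & $a>1/2$\\ \hline
all instances, last or averaged iterate & $T^{1/2-2a}$ & $\log^2T/\sqrt T$ & $\log T/\sqrt T$\\ \hline
bounded iterates, averaged iterate & $T^{-a}$ & $1/\sqrt T$ & $1/\sqrt T$\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Notations}: Vectors are bold and $\|\cdot\|$ is the Euclidean norm. Products, powers and inequalities of vectors are elementwise. The subscript $l$ selects a layer, of dimension $d_l$, and $[i]$ selects a coordinate. We write $\angle\bmm\bg$ for an angle, with cosine $0$ if one of the vectors vanishes, and set $0/0=0$ and $0^0=1$. The $\sigma$-field $\F_t$ holds the history up to iteration $t$, and $\F_{-1}=\F_0$.

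An \emph{instance} consists of a partition of the coordinates into layers, a convex $f:\R^d\to\R$ with a minimizer $\bth^*$, and gradient estimates such that almost surely
\begin{equation}
\|\bth_0-\bth^*\|\le R,\qquad\|\bg_t\|\le G,\qquad\bar\bg_t:=\E[\bg_t\mid\F_{t-1}]\in\partial f(\bth_{t-1}).
\label{eq:inst}
\end{equation}
We put $f^*=f(\bth^*)$, and $\hat\bth_T$ stands for either $\bth_{T-1}$ or $\bar\bth_T$. The \emph{worst-case error} is the supremum of $\E f(\hat\bth_T)-f^*$ over instances of all dimensions. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $G,R,\eta,\epsilon,\beta_1,\beta_2$. They may change from line to line.

\section{Impact of the vector projections on the adaptive stepsizes}
\label{sec:impact}

As observed in \cite{Aida}, the contribution of $\epsilon$ can be separated from $\bv_t$. With $\delta^2=\epsilon/(1-\beta_2)$,
\[
\frac{\bv_t}{1-\beta_2^t}=\delta^2+\hat\bv_t,\qquad\hat\bv_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j=1}^t\beta_2^{t-j}\br_j^2 .
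\]
The last line of (\ref{eq:aida}) therefore becomes
\begin{equation}
\bth_t=\bth_{t-1}-\alpha_t(1-\brho_t)\bmm_t,\qquad\brho_t=1-(1+\hat\bv_t/\delta^2)^{-1/2},\qquad\alpha_t=\frac{\eta}{\delta\sqrt t\,(1-\beta_1^t)}.
\label{eq:step}
\end{equation}
We use only that $\alpha_t$ is nonincreasing and that $\underline\alpha\le\sqrt t\,\alpha_t\le\bar\alpha$ for positive constants $\underline\alpha,\bar\alpha$. Our results thus remain valid if either bias correction is omitted. Let $A_t=\sum_{i\le t}\alpha_i$, which has order $\sqrt t$.

The function $1-(1+x)^{-1/2}$ is concave. It is at most $x/2$ for $x\ge0$ and at least $x/4$ on $[0,1]$. With $c_1=(1-\beta_2)/(4\delta^2)$ we obtain
\begin{align}
&0\le\brho_t\le\frac1{2\delta^2}\sum_{j=1}^t\beta_2^{t-j}\br_j^2,\label{eq:rhoup}\\
&c_1\br_t^2\le\brho_t\le\tfrac12\qquad\text{if }\br_j^2\le\delta^2\text{ for all }j\le t.\label{eq:rholow}
\end{align}
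The map (\ref{eq:proj}) does not increase norms, so $\|\br_t\|\le2G$. Summing (\ref{eq:rhoup}) gives, with $c_2=1/(2\epsilon)$,
\begin{equation}
\sum_{i=s+1}^t\alpha_i\brho_i\le c_2\sum_{i=s+1}^t\alpha_i\br_i^2+C\qquad(0\le s\le t),
\label{eq:rhosum}
\end{equation}
where the term $C$ is absent for $s=0$. It remains to understand $\br_t$.

Let $\varphi(x)=x^3/(1+x)^2$ and let $\varphi^{\circ K}$ be its $K$-fold iterate. Define $\Psi_K(x)=\varphi^{\circ K}(x)/x$, and read $\Psi_K(G^2/\xi)$ as $1$ when $\xi=0$.

\begin{lemma}\label{lem:contract}
(i) If $\|\bmm\|,\|\bg\|\le G$, then
\[
\|\bmm^{(K)}-\bg^{(K)}\|^2\le\Psi_K(G^2/\xi)\,\cos^{2K}(\angle\bmm\bg)\,\|\bmm-\bg\|^2 .
\]
(ii) For scalars $m,g$ and $\xi>0$,
\[
\Big|\frac{mg}{2\xi}\Big|^{3^K-1}(m-g)^2\le(m^{(K)}-g^{(K)})^2\le\Big|\frac{mg}{\xi}\Big|^{3^K-1}(m-g)^2,
\]
where the left inequality requires $m^2,g^2\le\xi/9$. If $\xi=0$ and $mg\ne0$, the projections leave $(m,g)$ unchanged.
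\end{lemma}

\begin{proof}
(i) We may assume $K\ge1$ and $\langle\bmm,\bg\rangle\neq0$. Put $P=\|\bmm\|^2+\xi$ and $Q=\|\bg\|^2+\xi$. Expanding the squares shows that
\[
\|\bmm^{(1)}-\bg^{(1)}\|^2=\langle\bmm,\bg\rangle^2\Big\|\frac{\bg}{Q}-\frac{\bmm}{P}\Big\|^2=\langle\bmm,\bg\rangle^2\bigg[\frac{\|\bmm-\bg\|^2}{PQ}-\xi\Big(\frac1P-\frac1Q\Big)^2\bigg].
\]
A projection preserves the angle, so this settles the case $\xi=0$. Let $\xi>0$ and suppose both squared norms are at most $x\xi$. One projection then multiplies the squared difference by at most $\cos^2(\angle\bmm\bg)\,\varphi(x)/x$, and the new squared norms are at most $\varphi(x)\xi$. Starting from $x=G^2/\xi$, the $K$ factors telescope.

(ii) Put $w=mg/\xi$ and $H=(1+m^2/\xi)(1+g^2/\xi)$. One projection multiplies $m-g$ by $w(w-1)/H$ and replaces $w$ by $w^3/H$. Since $H\ge1+|w|$, the multiplier has modulus at most $|w|$, and the new $|w|$ is at most $|w|^3$. The condition $m^2,g^2\le\xi/9$ is preserved, and it gives $H\le100/81$ and $|w-1|\ge8/9$. In that case the multiplier has modulus at least $|w/2|$, and the new $|w/2|$ is at least $|w/2|^3$. Both bounds follow from $2\sum_{k<K}3^k=3^K-1$. The last statement is immediate from (\ref{eq:proj}).
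\end{proof}

Writing $x_k=\varphi^{\circ k}(x)$, we have $\Psi_K(x)=\prod_{k<K}(x_k/(1+x_k))^2$. This is nondecreasing in $x$ and nonincreasing in $K$. The sequence $x_k$ decreases to $0$ and satisfies $x_{k+1}\le x_k^3$. Hence
\begin{equation}
\Psi_K(x)\le\min\{1,x\}^{3^K-1}\qquad\text{and}\qquad\Psi_K(x)\le C_x\exp(-c_x3^K),
\label{eq:psi}
\end{equation}
where $c_x,C_x>0$ depend only on $x$.

For very small $\xi$, the angle is the more useful factor in Lemma~\ref{lem:contract}. It was argued informally in \cite{Aida} that gradient noise keeps the angle away from zero. We quantify this under the following condition.

\smallskip
\noindent\textbf{Condition $N(n,\sigma)$}, for $n\ge2$ and $0<\sigma\le1$: The momentum parameter is constant, $\beta_{1t}=\beta_1>0$. Every layer has $d_l\ge n$ and $\|\bg_{l,t}\|\le G_l$, where $\sum_lG_l^2\le G^2$. Given $\F_{t-1}$, the vector $\bg_{l,t}$ has a density bounded by the reciprocal volume of a ball of radius $\sigma G_l$ in $\R^{d_l}$.
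\smallskip

The density bound holds, for example, if the noise contains an independent summand that is uniform on such a ball. The total noise need not be symmetric.

\begin{lemma}\label{lem:angle}
Assume $N(n,\sigma)$ and let $\kappa=\frac14\beta_1(1-\beta_1)\sigma^{(2n-1)/(n-1)}$. For all $l$, $K\ge0$ and $t\ge2$,
\[
\E\big[\cos^{2K}(\angle\bmm_{l,t}\bg_{l,t})\mid\F_{t-2}\big]\le\Big(1+\frac{2\kappa^2K}{n+1}\Big)^{-(n-1)/2}.
\]
\end{lemma}

\begin{proof}
Rescale so that $G_l=1$, put $k=d_l$ and drop the index $l$. Let $\phi=\angle\bmm_t\bg_t$, $U=\|\bmm_{t-1}\|$ and $V=\operatorname{dist}(\bg_t,\R\bmm_{t-1})$. Almost surely,
\begin{equation}
\sin\phi=\frac{\beta_1\operatorname{dist}(\bmm_{t-1},\R\bg_t)}{\|\bmm_t\|}=\frac{\beta_1UV}{\|\bmm_t\|\|\bg_t\|}\ge\beta_1UV.
\label{eq:sin}
\end{equation}
Let $\Omega_k$ be the volume of the unit ball of $\R^k$. An inscribed double cone gives $\Omega_k\ge2\Omega_{k-1}/k$. The event $V\le v$ confines $\bg_t$ to a cylinder of volume $2\Omega_{k-1}v^{k-1}$, so
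\[
\Pr(V\le v\mid\F_{t-1})\le k\sigma^{-k}v^{k-1}.
\]
The event $U\le u$ confines $\bg_{t-1}$ to a ball of radius $u/(1-\beta_1)$. With $\bar u=(1-\beta_1)\sigma$ we get $\Pr(U\le u\mid\F_{t-2})\le(u/\bar u)^k$, and hence $\E[U^{1-k}\mid\F_{t-2}]\le k\bar u^{1-k}$. Using $k^2\le4^{k-1}$ and $k\ge n$, we find for $0\le s\le\kappa$ that
\[
\Pr(\sin\phi\le s\mid\F_{t-2})\le k^2\sigma^{-k}\Big(\frac{s}{\beta_1\bar u}\Big)^{k-1}\le(s/\kappa)^{k-1}\le(s/\kappa)^{n-1}.
\]
Thus $\sin^2\phi/\kappa^2$ stochastically dominates a $\mathrm{Beta}(\nu,1)$ variable $W$, where $\nu=(n-1)/2$. Let $\Gamma$ be an independent $\mathrm{Gamma}(\nu+1)$ variable, so that $W\Gamma$ is $\mathrm{Gamma}(\nu)$. By $\cos^{2K}\phi\le e^{-K\sin^2\phi}$ and Jensen's inequality in $\Gamma$,
\[
\E[\cos^{2K}\phi\mid\F_{t-2}]\le\E e^{-K\kappa^2W}\le\E e^{-K\kappa^2W\Gamma/(\nu+1)}=\Big(1+\frac{K\kappa^2}{\nu+1}\Big)^{-\nu}.\qedhere
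\]
\end{proof}

Call a deterministic nonincreasing sequence $b_t\in[0,1]$ \emph{admissible} if
\[
\E[\|\br_t\|^2\mid\F_{t-2}]\le4G^2b_t\qquad\text{for all }t\ge2.
\]
Since $\bmm_t-\bg_t=\beta_{1t}(\bmm_{t-1}-\bg_t)$, the two lemmas show that the following sequences are admissible:
\begin{align}
b_t&=\beta_{1t}^2\,\Psi_{K_t}(G^2/\xi_t)&&\text{for every instance},\label{eq:bA}\\
b_t&=\Big(1+\frac{2\kappa^2K_t}{n+1}\Big)^{-(n-1)/2}&&\text{under }N(n,\sigma).\label{eq:bB}
\end{align}

\section{Convergence without a monotone second momentum}

We now convert the estimates of Section~\ref{sec:impact} into error bounds. We first explain why the argument of \cite{Aida} has to be replaced.

\subsection{Motivation}
\label{sec:motivation}

The proof of (\ref{eq:old}) telescopes squared distances weighted by $\sqrt{t\bv_t}$, which is why it needs monotonicity. In the arXiv text of \cite{Aida}, one step also replaces the weight of a subtracted term by the larger weight of the next iteration. As a result, (\ref{eq:old}) does not hold as stated.

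To see this, let $d=1$, $\theta_0=R$ and $\mu=\min\{G,R/(2A_T)\}$. Let $f\ge0$ be smooth and convex with $f(0)=0$, $|f'|\le\mu$ and $f(\theta)=\mu(\theta-R/4)$ for $\theta\ge R/2$. For any schedule, induction in (\ref{eq:step}) gives $0\le m_t\le\mu$ and $\theta_t\in[R/2,R]$ for $t\le T$. Therefore
\begin{equation}
f(\hat\theta_T)-f^*\ge\mu R/4\ge c/\sqrt T.
\label{eq:linear}
\end{equation}
For $\beta_1=0$ we have $r_t=0$, so $\epsilon=v_1\le v_2\le\cdots$ and the hypotheses of \cite{Aida} hold. Yet the right side of (\ref{eq:old}) is $O(1/T)$.

We work with unweighted distances instead, and treat $\alpha_t\brho_t\bmm_t$ in (\ref{eq:step}) as a perturbation of SGD with momentum. Two known devices are used. One is an auxiliary sequence that removes the momentum, as in \cite{Ghadimi}. The other is the moving comparison point of Zamani and Glineur \cite{Zamani}, extended to stochastic gradients in \cite{LiuZhou}. The additional difficulty here is that the perturbation is biased, is small only in conditional expectation, and multiplies a distance for which no bound is assumed.

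\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
Run Aida with any schedule on an instance (\ref{eq:inst}). Let $b_t$ be admissible, for example (\ref{eq:bA}) or, under $N(n,\sigma)$, (\ref{eq:bB}). Put $B_T=\sum_{t=1}^Tb_t/\sqrt t$. For all $T\ge1$ and $\hat\bth_T\in\{\bth_{T-1},\bar\bth_T\}$,
\begin{equation}
\E f(\hat\bth_T)-f^*\le C\,\frac{\log(eT)+B_T^2}{\sqrt T}.
\label{eq:upper}
\end{equation}
If moreover $\|\bth_t-\bth^*\|\le R$ almost surely for all $t<T$, then
\begin{equation}
\E f(\bar\bth_T)-f^*\le C\bigg(\frac1{\sqrt T}+\frac1T\sum_{t=1}^Tb_t\bigg).
\label{eq:upperb}
\end{equation}
The constant $C$ does not depend on the dimension, the layers or the schedule.
\end{theorem}

\begin{proof}
By convexity it suffices to bound the values $f(\bth_t)$ and their average. We may replace $f$ by the convex $G$-Lipschitz function $\inf_{\by}\{f(\by)+G\|\cdot-\by\|\}$. Indeed, this function lies below $f$ and above every affine minorant of $f$ with slope of norm at most $G$. It therefore keeps the minimizer $\bth^*$, the value $f^*$, the values $f(\bth_{t-1})$ and the subgradients $\bar\bg_t$.

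We may also replace $b_1$ by $1$, which only changes $C$. The variables $Y_t=\|\br_t\|^2/(4G^2)\in[0,1]$ then satisfy $\E[Y_t\mid\F_{t-2}]\le b_t$ for all $t\ge1$.

Firstly, we remove the momentum. Define
\[
w_t=\sum_{s>t}\alpha_s\prod_{j=t+1}^s\beta_{1j},\qquad\bz_t=\bth_t-w_t\bmm_t,\qquad\gamma_t=(1-\beta_{1t})(\alpha_t+w_t).
\]
Then $\bz_0=\bth_0$, $c\le\sqrt t\,\gamma_t\le C$ and $\|\bz_{t-1}-\bth_{t-1}\|\le C\gamma_t$. Since $w_{t-1}=\beta_{1t}(\alpha_t+w_t)$, equations (\ref{eq:step}) and (\ref{eq:rhoup}) give
\begin{equation}
\bz_t=\bz_{t-1}-\gamma_t\bg_t+\be_t,\qquad\be_t=\alpha_t\brho_t\bmm_t,\qquad\|\be_t\|\le\frac C{\sqrt t}\sum_{j=1}^t\beta_2^{t-j}Y_j.
\label{eq:z}
\end{equation}
As $f$ is Lipschitz, $\langle\bar\bg_t,\bz_{t-1}-\by\rangle\ge f(\bz_{t-1})-f(\by)-C\gamma_t$ for every $\by$. We combine this with $\|\boldsymbol x+\be\|^2\le\|\boldsymbol x\|^2+2\|\be\|\|\boldsymbol x+\be\|$ to obtain
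\begin{align}
\|\bz_t-\by\|^2\le{}&\|\bz_{t-1}-\by\|^2-2\gamma_t\big(f(\bz_{t-1})-f(\by)\big)+C\gamma_t^2\nonumber\\
&-2\gamma_t\langle\bg_t-\bar\bg_t,\bz_{t-1}-\by\rangle+2\|\be_t\|\|\bz_t-\by\|.
\label{eq:one}
\end{align}
Put $\Delta_t=f(\bz_{t-1})-f^*\ge0$, and note that $f(\bth_{t-1})-f^*\le\Delta_t+C/\sqrt t$.

Suppose the iterates are bounded, so that $\|\bz_t-\bth^*\|\le C$ for $t\le T$. Take $\by=\bth^*$ in (\ref{eq:one}), multiply by $\sqrt t$, sum and take expectations. Summation by parts bounds the distance terms by $C\sqrt T$, and (\ref{eq:z}) bounds the last terms by $C\sum_tb_t$. Hence $\sum_{t\le T}\E\Delta_t\le C(\sqrt T+\sum_{t\le T}b_t)$, which proves (\ref{eq:upperb}).

Next we treat the last iterate in the general case. For $0\le t\le T$ let
\[
W_t=\Big(\gamma_T+\sum_{s=t+1}^T\gamma_s\Big)^{-1}\le\frac{C\sqrt T}{T-t+1}.
\]
These weights satisfy $W_t-W_{t-1}=\gamma_tW_tW_{t-1}$ and $W_T=2W_{T-1}$. Starting from $\by_0=\bth^*$ and $F_0=0$, define
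\[
W_t\by_t=W_{t-1}\by_{t-1}+(W_t-W_{t-1})\bz_{t-1},\qquad W_tF_t=W_{t-1}F_{t-1}+(W_t-W_{t-1})\Delta_t .
\]
The point $\by_t$ is $\F_{t-1}$-measurable. Convexity gives $0\le f(\by_t)-f^*\le F_t$, and we have $\Delta_T\le2F_T$. With $\Phi_t=W_t\|\bz_t-\by_t\|^2$, the two recursions imply
\[
W_t\|\bz_{t-1}-\by_t\|^2=\frac{W_{t-1}}{W_t}\Phi_{t-1}\le\Phi_{t-1},\qquad W_t\gamma_t(\Delta_t-F_t)=F_t-F_{t-1}.
\]
Take $\by=\by_t$ in (\ref{eq:one}), multiply by $W_t$ and sum over $t\le s$. Both $\Phi_t$ and $F_t$ telescope. The bounded random variable $Z=\max_{0\le s\le T}(\Phi_s+2F_s)$ thus satisfies
\[
Z\le W_0R^2+CQ+2\max_{s\le T}|M_s|+2X\sqrt Z,
\]
where
\[
Q=\sum_{t=1}^TW_t\gamma_t^2,\qquad X=\sum_{t=1}^T\sqrt{W_t}\,\|\be_t\|,\qquad M_s=\sum_{t=1}^sW_t\gamma_t\langle\bg_t-\bar\bg_t,\bz_{t-1}-\by_t\rangle.
\]
The martingale $M_s$ has $\E M_T^2\le G^2Q\,\E Z$. By Doob's inequality and the Cauchy--Schwarz inequality,
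\[
\E Z\le W_0R^2+CQ+\big(4G\sqrt Q+2\sqrt{\E X^2}\big)\sqrt{\E Z}.
\]
It follows that
\begin{equation}
\E\Delta_T\le\E Z\le C(W_0+Q+\E X^2).
\label{eq:Z}
\end{equation}

Finally, we estimate $Q$ and $X$. Let $\chi_t=(t(T-t+1))^{-1/2}$. Then $\sum_t\chi_t^2\le2\log(eT)/T$, so $W_0+Q\le C\log(eT)/\sqrt T$. Since $\chi_{j+i}\le\sqrt{1+i}\,\chi_j$, the bound in (\ref{eq:z}) yields $X\le CT^{1/4}\sum_t\chi_tY_t$. We have $\E[Y_sY_t]\le b_sb_t$ when $|s-t|\ge2$, and $Y_sY_t\le1$ always. Therefore
\[
\E X^2\le C\sqrt T\bigg[\Big(\sum_{t=1}^T\chi_tb_t\Big)^2+3\sum_{t=1}^T\chi_t^2\bigg].
\]
The sequence $b_t/\sqrt t$ is nonincreasing and $(T-t+1)^{-1/2}$ is increasing. Chebyshev's sum inequality gives $\sum_t\chi_tb_t\le2B_T/\sqrt T$. Substituting into (\ref{eq:Z}) proves (\ref{eq:upper}) for $\bth_{T-1}$. Averaging this bound over the horizons $1,\dots,T$ proves it for $\bar\bth_T$.
\end{proof}

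\begin{corollary}\label{cor:source}
(i) Let $\beta_{1t}=\beta_1\lambda^t$ with $0\le\lambda<1$. For all $K$ and $\xi$, the error of $\hat\bth_T$ is $O(\log T/\sqrt T)$. If the iterates are bounded, the error of $\bar\bth_T$ is $O(1/\sqrt T)$.

(ii) Let $f$ be differentiable, the gradients exact and the schedule arbitrary. If the iterates are bounded, then $f(\bar\bth_T)\to f^*$. If instead $\nabla f$ is Lipschitz, the error of $\hat\bth_T$ is $O(\log T/\sqrt T)$.

The implied constants also depend on $\lambda$ in (i), and on the Lipschitz constant of $\nabla f$ in (ii).
\end{corollary}

\begin{proof}
In (i), the sequence (\ref{eq:bA}) is summable. In (ii), let $\omega$ be the modulus of continuity of $\nabla f$ on the closure of the set of iterates. Then
\[
\|\bmm_t-\bg_t\|\le\beta_1\big(\|\bmm_{t-1}-\bg_{t-1}\|+\omega(G\alpha_{t-1})\big).
\]
Iterating back to time $\lceil t/2\rceil$ and using Lemma~\ref{lem:contract} shows that $b_t=\min\{1,C(\beta_1^{\lfloor t/2\rfloor}+\omega(C/\sqrt t))^2\}$ is admissible. A differentiable convex function has a continuous gradient, so $b_t\to0$ when the iterates are bounded. A Lipschitz gradient gives $b_t=O(1/t)$.
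\end{proof}

\section{Worst-case instances}

We show that Theorem~\ref{thm:upper} is sharp, first for exact gradients and then under the noise condition. The consequences for the choice of parameters follow at the end of the section.

\subsection{On exact gradients}

\begin{theorem}\label{thm:lower}
Fix $\underline\xi>0$. There are $c>0$ and $G_0\in(0,\underline\xi^{1/2})$, depending only on $\underline\xi,G,R,\eta,\epsilon,\beta_1,\beta_2$, with the following property. Take a schedule with either $\xi_1\ge\underline\xi$ or $\xi_t\equiv0$, and put
\[
\ell_t=\beta_{1t}^2\,(G_0^2/\xi_t)^{3^{K_t}-1}\quad\text{or}\quad\ell_t=\beta_{1t}^2,
\]
respectively. For each $T\ge2$ there is an instance on which both choices of $\hat\bth_T$ satisfy
\begin{equation}
f(\hat\bth_T)-f^*\ge\frac c{\sqrt T}\bigg[\log T+\Big(\sum_{t=1}^T\frac{\ell_t}{\sqrt t}\Big)^2\bigg].
\label{eq:lower}
\end{equation}
There is also an instance with $\|\bth_t-\bth^*\|\le R$ for all $t\le T$ on which
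\begin{equation}
f(\hat\bth_T)-f^*\ge c\,(T^{-1/2}+\ell_T).
\label{eq:lowerb}
\end{equation}
In both instances $f$ is infinitely differentiable and $\bg_t=\nabla f(\bth_{t-1})$. The terms that involve $\ell_t$ are attained with $d=2$.
\end{theorem}

\begin{proof}
It suffices to attain each summand on a separate instance. The term $T^{-1/2}$ in (\ref{eq:lowerb}) is given by (\ref{eq:linear}). For the other terms we take $\bth_0=\boldsymbol0$ and construct a convex piecewise affine $f\ge0$ that is affine near $\bth_0,\dots,\bth_{T-1}$ and zero near $\bth^*$. Convolution with a symmetric mollifier of small support then makes $f$ smooth. It does not decrease $f$, and it changes neither the trajectory nor $f^*=0$.

\emph{The logarithmic term.} We adapt the construction of Harvey et al.\ \cite{Harvey}. Let $d=T$ and let $\boldsymbol1_i$ be the $i$th unit vector. Note that $1-\brho_t\ge c_0:=\delta/\sqrt{\delta^2+4G^2}$. Define
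\[
\mu_i=\frac{c_0(1-\beta_1)G\alpha_i}{4A_T},\qquad\bh_t=\frac G2\boldsymbol1_t-\sum_{i<t}\mu_i\boldsymbol1_i,\qquad f(\bth)=\max\Big\{0,\ \max_{t\le T}\big[\langle\bh_t,\bth\rangle+\varsigma(T+1-t)\big]\Big\},
\]
where $\varsigma>0$ is small. We have $\|\bh_t\|\le G$.

Feed the vectors $\bg_t=\bh_t$ to Aida. Coordinate $i$ is zero before iteration $i$. It decreases by at least $2\mu_iA_T$ at iteration $i$, and increases by at most $\mu_i\alpha_s$ at each later iteration $s$. Hence $\bth_t[i]\le-\mu_iA_T$ for $i\le t\le T$. It follows that $\langle\bh_s,\bth_{t-1}\rangle$ has one nonnegative value for all $s\ge t$ and is strictly smaller for $s<t$. For small $\varsigma$, piece $t$ is therefore the only active piece at $\bth_{t-1}$, and indeed $\nabla f(\bth_{t-1})=\bh_t$.

The $\bh_t$ are linearly independent, so $f$ vanishes near a point whose norm tends to $0$ with $\varsigma$. Moreover $f\ge\langle\bh_T,\cdot\rangle$, and
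\[
\langle\bh_T,\bth_t\rangle\ge A_T\sum_{i\le t}\mu_i^2\ge c\log(t+1)/\sqrt T\qquad(0\le t<T).
\]
This gives $f(\hat\bth_T)\ge c\log T/\sqrt T$ for both choices of $\hat\bth_T$.

\emph{The two-dimensional instance.} Let $\bth=(x,y)$, with $x$ and $y$ in different layers. Put
\[
p=\min\Big\{\frac G3,\ \frac\delta4,\ \frac{\underline\xi^{1/2}}3,\ \frac{(1-\beta_1)R}{32\bar\alpha}\Big\},\qquad p_0=\frac{(1-\beta_1)p}2,\qquad G_0^2=\frac{p_0p}2.
\]
We will choose a small $q\in(0,p_0/4]$ and afterwards a small $\tau\in(0,1/2]$ with $\tau^2p\le q$ and $4\tau^2p^2\le G_0^2$. Neither depends on $T$ or on the schedule. For $\mu\in(0,\tau p]$, $u_0\in(0,3q\alpha_1]$ and $R_0\in[R/8,R/6]$, define
\[
u=x-\tau y+u_0,\qquad f_0(x,y)=\max\{pu,-qu\}+k(y),\qquad f=\max\{0,f_0\},
\]
where $k$ is one of the convex functions
\[
k_1(y)=\mu(y+R_0),\qquad k_2(y)=k_1(y)+(\tau p-\mu)\max\{0,y-R_0\}.
\]
The function $f$ is $G$-Lipschitz and satisfies $f\ge\mu(y+R_0)$. It vanishes near the point $\bth^*$ given by $u=0$ and $y=-2R_0$, and $\|\bth^*\|\le R$.

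We run Aida on $f_0$ and verify later that $y_t>-R_0$, so that the run on $f$ is the same. The gradient takes at most four values, none of which depends on $u_0$ or $R_0$. Only finitely many points are therefore reachable in $T$ iterations. We choose $u_0$ and $R_0$ so that none of them has $u=0$ or $y=R_0$.

Write $g_t,m_t,r_t,\rho_t$ for the $x$-components, and use primes for the $y$-components. Call $t$ a \emph{spike} if $u_{t-1}>0$. Then $g_t=p$ at spikes and $g_t=-q$ otherwise, so $m_t\in[-q,p]$. Also $m'_t=-\tau m_t+\bar\mu_t$, where $\bar\mu_t\in[0,\tau p]$ is the first momentum of the slopes of $k$ along the trajectory. All components of $\br_t$ have modulus at most $4p\le\delta$, so (\ref{eq:rholow}) applies.

\emph{Step 1: spikes are isolated and have bounded gaps.} By (\ref{eq:step}) we have $u_t=u_{t-1}-\alpha_tV_t$, where
\[
V_t=\big[1-\rho_t+\tau^2(1-\rho'_t)\big]m_t-\tau(1-\rho'_t)\bar\mu_t .
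\]
The bracket lies in $[1/2,2]$ and the subtracted term lies in $[0,q]$. Thus $V_t\ge-3q$ always. At a spike, $m_t\ge p_0$ and $V_t\ge p_0/4$.

Iteration $1$ is a spike. If $t=1$, or if $t$ is a spike and $t-1$ is not, then $u_{t-1}\le6q(\bar\alpha/\underline\alpha)\alpha_t$. For small $q$ this gives $u_t<0$. Hence no two spikes are consecutive.

Let $t$ be a spike and suppose that $t+1,\dots,t+j$ are not, where $j\ge0$. Then
\begin{equation}
0\le m_{t+i}+q\le2p\beta_1^i\qquad(0\le i\le j),
\label{eq:relax}
\end{equation}
and so $V_{t+i}\le-q/2+4p\beta_1^i$. Using $u_{t-1}>0$ and $t+j\le t(j+1)$, we obtain
\[
u_{t+j}>\frac1{\sqrt t}\bigg[\frac{q\underline\alpha}2\sqrt{j+1}-\frac{4p\bar\alpha}{1-\beta_1}\bigg].
\]
Successive spikes are therefore at most $N$ iterations apart, where $N$ depends on $q$ but not on $\tau$ or $t$. The same bound, together with $u_t\le3q\alpha_1$, gives $|u_t|\le R/8$ for all $t\le T$.

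\emph{Step 2: each spike creates a drift.} At a spike $t$ we have $m_{t-1}\le\beta_1p$, because spikes are isolated. Hence $|m_t-g_t|\ge2p_0\beta_{1t}$, and also $m_tg_t\ge2G_0^2$. At all other times $|m_tg_t|\le pq\le G_0^2$. At all times $|m'_t|,|g'_t|\le2\tau p\le G_0$. The sequence $\ell_t\le1$ is nonincreasing. For a spike $t$ and times $t+j$ before the next spike, Lemma~\ref{lem:contract} and (\ref{eq:relax}) now give
\begin{equation}
r_t^2\ge4p_0^2\ell_t,\qquad r_{t+j}^2\le4p^2\beta_1^{2(j-1)}\ell_t\ \ (j\ge1),\qquad(r'_{t+j})^2\le16\tau^2p^2\ell_t\ \ (j\ge0).
\label{eq:rcycle}
\end{equation}
Define $J(s,t)=\sum_{i=s+1}^t\alpha_i(\rho_i-\rho'_i)m_i$ and $S_t=\sum_{i\le t}\alpha_i\ell_i$. Write $\rho_im_i=\rho_i(m_i+q)-q\rho_i$ and apply (\ref{eq:rholow}) and (\ref{eq:rhosum}). This yields
\[
J(s,t)\ge\sum_{i=s+1}^t\alpha_i\big[c_1(m_i+q)r_i^2-c_2qr_i^2-c_2p(r'_i)^2\big]-C.
\]
Group the indices into cycles, each running from a spike to just before the next spike. By (\ref{eq:rcycle}), if $c_2q\le c_1p_0$, a complete cycle that starts at $i$ contributes at least
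\[
\alpha_i\ell_i\bigg[4p_0^2(c_1p_0-c_2q)-\frac{4c_2qp^2}{1-\beta_1^2}-16c_2N\tau^2p^3\bigg].
\]
Fix $q$ so that the first two terms in the bracket add up to at least $2c_1p_0^3$. This also fixes $N$. For all small $\tau$, the whole bracket is at least $c_1p_0^3$. The sum of $\alpha_j\ell_j$ over the cycle is at most $N\alpha_i\ell_i$, and at most $2N$ indices belong to incomplete cycles. With $c_3=c_1p_0^3/N\le p$ we conclude that
\begin{equation}
J(s,t)\ge c_3(S_t-S_s)-C\qquad(0\le s\le t\le T).
\label{eq:J}
\end{equation}
In the rest of the proof $C$ may depend on $\underline\xi$ and $q$, but not on $\tau$, $\mu$, $T$ or the schedule. Summing the increments of $\tau x+y=\tau(u-u_0)+(1+\tau^2)y$ gives
\begin{equation}
(1+\tau^2)(y_t-y_s)=\tau J(s,t)-\sum_{i=s+1}^t\alpha_i(1-\rho'_i)\bar\mu_i-\tau(u_t-u_s).
\label{eq:y}
\end{equation}
We take $\tau$ so small that each term $C\tau$ below is at most $R/16\le R_0/2$.

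\emph{Step 3: the second term of (\ref{eq:lower}).} We may assume $S_T>0$. Take $k=k_1$ and $\mu=\tau c_3S_T/(2A_T)$. Since $\ell_t$ is nonincreasing, $S_t/A_t\ge S_T/A_T$ for $1\le t\le T$. Equations (\ref{eq:J}) and (\ref{eq:y}), with $s=0$ and $\bar\mu_i\le\mu$, give
\[
y_t\ge\tau c_3S_t/4-C\tau>-R_0 .
\]
We also have $S_t\ge(t/T)S_T$. From $f\ge\mu(y+R_0)$ we obtain $f(\hat\bth_T)\ge cS_T^2/A_T$, as required.

\emph{Step 4: the second term of (\ref{eq:lowerb}).} We may assume $\ell_T>0$. Take $k=k_2$ and $\mu=\tau c_3\ell_T$, and let $1\le t\le T$.

Suppose $y_t<R_0$. Let $s<t$ be the last time with $y_s>R_0$, or $s=0$ if there is none. Then $y_s\ge0$, and $\bar\mu_i\le\mu+\tau p\beta_1^{i-s-1}$ for $s<i\le t$. Equations (\ref{eq:J}) and (\ref{eq:y}) give $y_t\ge-C\tau$.

Suppose $y_t>R_0$. Let $s<t$ be the last time with $y_s<R_0$. Then $\bar\mu_i\ge\tau p(1-\beta_1^{i-s-1})$ for $s<i\le t$. Since $J(s,t)\le\frac p2(A_t-A_s)$ and $1-\rho'_i\ge\frac12$, equation (\ref{eq:y}) gives $y_t\le R_0+C\tau$.

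Thus $-R_0/2\le y_t\le3R_0/2$ for all $t\le T$. It follows that $\|\bth_t-\bth^*\|\le|u_t|+(1+\tau)|y_t+2R_0|\le R$, and that $f(\hat\bth_T)\ge\mu R_0/2\ge c\ell_T$.
\end{proof}

The functions above depend on $T$, and their gradients need not share a modulus of continuity. Theorem~\ref{thm:lower} is therefore consistent with Corollary~\ref{cor:source}(ii).

\subsection{On noisy gradients}

When $\xi_t\equiv0$, Theorem~\ref{thm:lower} shows that the projections do not improve the worst-case order at all. Under $N(n,\sigma)$ they do, by (\ref{eq:bB}). We now show that the exponent in (\ref{eq:bB}) is the correct one for the optimization error.

\begin{theorem}\label{thm:noise}
Let $n\ge2$, $\beta_{1t}=\beta_1>0$ and $\xi_t\equiv0$. There are $\sigma,c>0$, depending only on $n,G,R,\eta,\epsilon,\beta_1,\beta_2$, with the following property. For every nondecreasing sequence of even integers $K_t\ge0$ and every $T\ge2$, there is an instance with one layer of width $n$ and i.i.d.\ additive noise that satisfies $N(n,\sigma)$ and
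\[
\E f(\hat\bth_T)-f^*\ge\frac c{\sqrt T}\bigg(\sum_{t=1}^T\frac{(1+K_t)^{-(n-1)/2}}{\sqrt t}\bigg)^2 .
\]
\end{theorem}

\begin{proof}
Put $\ell_t=(1+K_t)^{-(n-1)/2}$, $p=\min\{G/4,\delta/8\}$ and $p_0=(1-\beta_1)p/2$. Let $0<\mu\le q\le p/2$ with $q$ small. Until $q$ is fixed, the constants $c,C$ may depend on $n$ but not on $q$ or $\mu$. Plain letters denote first coordinates, and $\perp$ marks the other $n-1$ coordinates.

Take $\bth_0=\boldsymbol0$ and $f(\bth)=\mu k(\theta)$. Here $k\ge0$ is smooth and convex, with $k(-R)=0$, $0\le k'\le1$ and $k(\theta)\ge\theta$. With probability $q/(p+q)$, the first coordinate of the noise is uniform on $[p,2p]$, which we again call a spike. Otherwise it is uniform on $[-2q,-q]$. The remaining coordinates form an independent vector that is uniform on the centered ball $\mathcal B\subset\R^{n-1}$ of radius $p$.

The noise has mean zero and density at most $C/q$, and $\|\bg_t\|\le4p$. Hence $N(n,\sigma)$ holds with $\sigma^n=cq$, and (\ref{eq:rholow}) applies. For $\xi=0$, two projections multiply both vectors by $\cos^2\phi_t$, where $\phi_t=\angle\bmm_t\bg_t$. Thus $r_t=(m_t-g_t)\cos^{K_t}\phi_t$.

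Let $M=2c_2/c_1$. Since $m_t\ge-2q$, equations (\ref{eq:rholow}) and (\ref{eq:rhosum}) give
\begin{equation}
\sum_{i\le t}\alpha_i\rho_im_i\ge c_1\sum_{i\le t}\alpha_iD_i,\qquad D_i=r_i^2(m_i-Mq).
\label{eq:D}
\end{equation}
We claim that $\E D_t\ge cq\ell_t$ for all $t$ when $q$ is small. We may assume that $m_t\ge p_0+Mq$ at every spike.

Firstly, we bound the negative part of $D_t$. If $D_t<0$, then $t$ is not a spike, and both $|m_t-g_t|$ and $|m_t-Mq|$ are at most $(M+2)q$. For $t\ge2$, Lemma~\ref{lem:angle} yields
\begin{equation}
\E\max\{0,-D_t\}\le Cq^3\,\E\cos^{2K_t}\phi_t\le Cq^3\sigma^{-(2n-1)}\ell_t\le Cq^{1+1/n}\ell_t.
\label{eq:neg}
\end{equation}

Next we bound the positive part from below. For $t\ge2$, consider the event on which
\begin{enumerate}
\item[(a)] $\|\bmm^\perp_{t-2}\|\le p_0/2$;
\item[(b)] $g_t\in[3p/2,2p]$, $|g_t-m_{t-1}|\ge p/8$ and $\|\bg_t^\perp\|\le p_0/4$;
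\item[(c)] $\|\bmm^\perp_{t-1}-(m_{t-1}/g_t)\bg_t^\perp\|\le p_0/(2\sqrt{1+K_t})$.
\end{enumerate}
Choose $j$ with $p\beta_1^j\le p_0/4$. Condition (a) holds if the last $j$ of the vectors $\bg_1^\perp,\dots,\bg^\perp_{t-2}$ (or all of them, if there are fewer) have norm at most $p_0/4$. It therefore has probability at least $c$.

Now condition on $\F_{t-2}$ and on $g_{t-1}$, which determines $m_{t-1}$. The triple $(\bg^\perp_{t-1},g_t,\bg_t^\perp)$ has density at least $cq$ on $\mathcal B\times[3p/2,2p]\times\mathcal B$. The pairs $(g_t,\bg_t^\perp)$ that satisfy (b) fill a volume of at least $c$, and they have $|m_{t-1}/g_t|\le2$. Given (a) and such a pair, condition (c) asks $\bg^\perp_{t-1}$ to lie in a ball of radius $p/(4\sqrt{1+K_t})$ whose center has norm at most $p/2$. That ball lies in $\mathcal B$. The event (a)--(c) thus has probability at least $cq\ell_t$.

On this event $\|\bmm_t\|\ge p_0$, and the first equality in (\ref{eq:sin}) gives $\sin\phi_t\le1/(2\sqrt{1+K_t})$. Hence $\cos^{2K_t}\phi_t\ge3/4$ and $D_t\ge\frac34(\beta_1p/8)^2p_0$. Together with (\ref{eq:neg}), this proves the claim for $t\ge2$ and small $q$. For $t=1$ we have $r_1=-\beta_1g_1$, so $\E D_1\ge cq-Cq^3$ and the claim holds as well.

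Finally, fix such a $q$ and put $S_t=\sum_{i\le t}\alpha_i\ell_i$. Since $\E m_i\le\mu$, equations (\ref{eq:step}) and (\ref{eq:D}) give $\E\theta_t\ge c_4S_t-\mu A_t$, where $c_4\in(0,q]$ does not depend on $\mu$. Choose $\mu=c_4S_T/(2A_T)$. As in Step~3 above, $\E\theta_t\ge c_4S_t/2\ge c_4tS_T/(2T)$ for $t\le T$. Since $f(\bth)\ge\mu\theta$ and $f^*=0$, we obtain $\E f(\hat\bth_T)-f^*\ge cS_T^2/A_T$.
\end{proof}

\subsection{On the choice of parameters}

In the following corollary, constants may depend on all parameters that are held fixed.

\begin{corollary}\label{cor:sharp}
(i) Fix $K$ and $\xi_1>0$. For every schedule of $\beta_{1t}$ and $\xi_t$ and every $T\ge2$, the worst-case error of the last and of the averaged iterate is
\[
\Theta\Bigg(\frac1{\sqrt T}\bigg[\log T+\Big(\sum_{t=1}^T\frac{\beta_{1t}^2}{\xi_t^{\,3^K-1}\sqrt t}\Big)^2\bigg]\Bigg).
\]
All entries of Table~\ref{tab:rates} are exact up to constant factors.

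(ii) Fix $\beta_{1t}=\beta_1>0$ and $\xi_t=\xi>0$, and let $K$ be constant over a run of length $T$. There is a constant $C_0$ such that the worst-case error is $\Theta(\log T/\sqrt T)$ if $K\ge\log_3\log T+C_0$, and $\Omega(T^{1/4})$ if $K\le\log_3\log T-C_0$.

(iii) Under $N(n,\sigma)$ and for any $\xi\ge0$, the error is $O(\log T/\sqrt T)$ if $K\ge\frac{n+1}{2\kappa^2}(T^{1/(n-1)}-1)$. When $n\ge1+\log T$, it suffices that $K\ge3\kappa^{-2}\log T$. Conversely, for fixed $n$, $\xi=0$, even $K$ and the $\sigma$ of Theorem~\ref{thm:noise}, this rate requires $1+K=\Omega((T/\log T)^{1/(n-1)})$.
\end{corollary}

\begin{proof}
(i) By (\ref{eq:psi}), the sequence (\ref{eq:bA}) is at most a constant multiple of the sequence $\ell_t$ of Theorem~\ref{thm:lower}. Compare (\ref{eq:upper}) with (\ref{eq:lower}). In Table~\ref{tab:rates}, $\ell_t$ is a constant multiple of $t^{-a}$, and the second row follows by comparing (\ref{eq:upperb}) with (\ref{eq:lowerb}).

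(ii) Take $C_0$ large. In the first case (\ref{eq:psi}) gives $b_t=O(T^{-1/2})$, so $B_T=O(1)$. In the second case $\ell_t\ge\beta_1^2T^{-1/8}$. Apply (\ref{eq:upper}) and (\ref{eq:lower}).

(iii) The first condition makes (\ref{eq:bB}) at most $T^{-1/2}$. The second condition implies the first, because $e^x-1\le2x$ on $[0,1]$ and $n+1\le3(n-1)$. For the converse, Theorem~\ref{thm:noise} gives an error of at least $c\sqrt T(1+K)^{-(n-1)}$.
\end{proof}

\section{Conclusions}

We have replaced the convex convergence theorem of \cite{Aida} by a bound that assumes neither a monotone second momentum nor bounded iterates, and that covers the last iterate, stochastic subgradients and constant momentum. For fixed $K$ the bound is sharp up to a constant factor. The projections enter the rate through the exponent $3^K-1$ in the worst case, and through the factor $K^{-(n-1)/2}$ when the gradients have a bounded density. With fixed $K$ and $\xi$, the geometric decay of $\beta_{1t}$ can be relaxed to $t^{-a_1}$ without changing the worst-case order exactly when $a_1>1/4$.

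The sharpness concerns the horizon and the schedules. We have not optimized the dependence of the constants on $\epsilon$, $\beta_1$, $\beta_2$ or $\sigma$, and they are large for the small values of $\epsilon$ used in practice. The results concern convex optimization error and make no claim about the generalization of trained networks.

\end{document}
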